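# Rank-Width Determines When Interdependent Advertising Campaigns Can Be Optimized

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The sub-campaigns of an Internet advertising campaign influence one another, so their bids and daily budgets must be chosen jointly. Nuara et al. (WWW 2019) modeled this influence by a directed acyclic graph and proposed its maximum in-degree as the measure of computational difficulty. We determine exactly which classes of graphs allow efficient optimization of a stationary allocation with finitely many bids and budget levels. Assume FPT ≠ W[1]. On any recursively enumerable class of interdependence graphs, campaigns with tabulated integer responses can be optimized in polynomial time *if and only if the class has bounded rank-width*. The same condition characterizes the existence of a fully polynomial-time approximation scheme for responses that are nondecreasing, and grow at most proportionally, in the influence received. Hardness persists when the response at each bid is increasing and jointly concave in budget and influence. The main step shows that every graph of large rank-width can implement an arbitrary linear map between prescribed numbers of inputs and outputs, using only conditions on a vertex and the sum over its in-neighbors. It yields the same classification for pure Nash equilibria of tabulated aggregative games on undirected networks.

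## CCS CONCEPTS

• **Information systems → Online advertising**; • **Theory of computation →** *Parameterized complexity and exact algorithms.*

## KEYWORDS

Internet Advertising, Bid/Budget Optimization, Rank-Width, Complexity Dichotomy

## 1 INTRODUCTION

An advertiser divides a daily budget among many sub-campaigns on display, social, and search channels. These decisions interact: a display ad that earns little by itself can create search traffic that earns a great deal [16]. Nuara et al. [17] describe such effects with an *interdependence graph*. The impressions of a sub-campaign depend on its bid, its budget, and the total impressions of its in-neighbors. Their IDIL algorithm estimates this model and then optimizes it with a dynamic program called OPT.

The approach faces a conflict. Discarding the interdependences can lose an arbitrary amount of revenue [17, Theorem 5.1], while keeping all of them makes OPT exponential in the number of sub-campaigns. The remedy in [17] is to retain few edges, supported by a running-time bound that is polynomial for bounded in-degree. The underlying question remains open: *which patterns of interdependence can be optimized at scale, by any algorithm?*

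We answer this question under a standard complexity assumption. Sparsity turns out to be neither necessary nor sufficient. A campaign in which every sub-campaign influences all later ones is tractable, while campaigns with two layers and in-degree two are NP-hard. What matters is whether the sub-campaigns can be split recursively so that only a bounded number of linearly independent influence signals cross each split. This number is the *rank-width* of the graph.

*Related work.* Without interdependence, bids and budgets can be optimized by a knapsack recursion [18]. Other studies allocate budget in models of customer influence [1, 2] or Markovian carryover [3]. Their objectives differ from that of [17].

The closest classification is the theorem of Grohe, Schwentick, and Segoufin [13], extended by Grohe [12]. If FPT ≠ W[1], constraint satisfaction with an arbitrary constraint on each edge is polynomial on a recursively enumerable graph class exactly when the class has bounded treewidth. Jiang and Safari [14] derive a classification of graphical games of bounded in-degree. In our problem a vertex sees only a sum over its in-neighbors and cannot address an individual edge. These theorems therefore do not apply, and the boundary is different. Gilboa [11] classifies binary public goods games by their best-response pattern, which is complementary to a classification by graph.

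Rank-width was introduced by Oum and Seymour [20] and extended to directed graphs by Kanté and Rao [15]. It is bounded exactly when clique-width is. Our exact algorithm adapts known dynamic programs for neighborhood constraints [4], including the use of rational rank to count states [7, 19]. Lower bounds for clique-width, such as [9], construct particular hard graphs. A classification must instead prove hardness on *every* class of unbounded width. Courcelle and Oum [6] obtained a result of this universal kind in logic. They used the matroid grid theorem [10] to prove that monadic second-order logic with a parity predicate is undecidable on every such class. We also start from [10], but parity information alone does not give a reduction with numbers of polynomial magnitude.

*Original contributions.* Our main result is the classification in Theorem 3.1. To the best of our knowledge, no counterpart of the theorem of [13] was previously known for interaction through neighborhood sums.

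For bounded width, we give an algorithm called RIDE (Rank-based Interdependence DEcomposition). It is exact for tabulated integer responses. It is a fully polynomial-time approximation scheme (FPTAS) for the regular responses defined in Section 3.

For unbounded width, we show that the graph contains a programmable switch. A grid minor supplies such a switch modulo 2. Over the integers its signals interfere, but an odd determinant guarantees that local gains can cancel the interference exactly. This is the main new step.

We also show that the in-degree bound stated in [17] does not hold, and that the exponent of RIDE is optimal up to a constant factor under the Exponential Time Hypothesis (ETH). Finally, we transfer the classification to network games.

## 2 INTERNET ADVERTISING CAMPAIGN

We use the model of [17]. The sub-campaigns form a set $V=\{1,\dots,N\}$ with $N\ge2$. The interdependence graph $G$ is a directed acyclic graph (DAG) on $V$, numbered in topological order. Its adjacency matrix $D$ has $d_{ij}=1$ if $i$ influences $j$, and $d_{ij}=0$ otherwise. For $z\in\mathbb R^V$, write
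$$s_j(z):=\sum_{i\in V}d_{ij}z_i .$$

Sub-campaign $j$ has a finite list of bids, an interval of nonnegative integer budgets, a rational value per impression $v_j\ge0$, and a *response* $f_j(x,y,u)\ge0$. The response is the expected number of impressions at bid $x$, budget $y$, and influence index $u$.

In [17], the influence index averages the impressions of the in-neighbors over the preceding days. A stationary allocation $(x_j,y_j)_{j\in V}$ therefore reaches the unique steady state
$$u_j=s_j(n),\qquad n_j=f_j(x_j,y_j,u_j)\qquad(j\in V). \tag{1}$$

## 3 OPTIMIZATION PROBLEM

Given an integer total budget $B$, the problem is
$$\max\ \sum_{j\in V}v_jn_j\quad\text{subject to (1) and}\quad\sum_{j\in V}y_j\le B. \tag{2}$$
We assume that a feasible allocation exists. Budgets are written in unary, since they count levels of a grid. The responses are part of the input, as the estimated responses are for OPT. We consider the following formats.

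**Definition 1.** *An* integer instance *specifies an integer $M$ and tables of values $f_j(x,y,u)\in\{0,\dots,M\}$ for $u\in\{0,\dots,NM\}$. No shape is imposed on these tables.*

*A* regular instance *provides polynomial-time evaluation of $f_j$, with rational values, at rational $u\ge0$. Each response is nondecreasing in $u$ and satisfies*
$$f_j(x,y,\theta u)\ge\theta f_j(x,y,u)\qquad(0\le\theta\le1). \tag{3}$$
*The instance also specifies, in unary, an integer $\kappa$ such that every nonzero steady-state value $n_j$ lies in $[2^{-\kappa},2^\kappa]$.*

*A regular instance is* concave *if, for each $j$ and each bid $x$, the function $f_j(x,\cdot,\cdot)$ is given as a minimum of nondecreasing affine functions.*

Every nonnegative concave function of $u$ satisfies (3). We write $|I|$ for the size of an instance. An FPTAS returns an allocation with at least $1-\varepsilon$ times the optimal revenue, in time polynomial in $|I|$ and $1/\varepsilon$.

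For $X\subseteq V$, put $\bar X=V\setminus X$ and
$$\rho(X):=\operatorname{rank}_{\mathbb Q}D[X,\bar X]+\operatorname{rank}_{\mathbb Q}D[\bar X,X].$$

**Definition 2.** *A* decomposition *of a finite set is a rooted binary tree whose leaves are its elements. We identify each node with the set of leaves below it. The* rank-width *$\operatorname{rw}(G)$ is the minimum, over decompositions of $V$, of the largest value $\rho(X)$ at a node.*

This definition applies to every loopless directed graph. It is the rational version of the bi-rank-width of [15], and we call it simply the *width*. Let $\rho_2$ denote the same cut function with ranks taken over $\mathbb F_2$. A binary matrix of rank $r$ over $\mathbb F_2$ has at most $2^r-1$ distinct nonzero rows, so
$$\rho_2(X)\le\rho(X)\le2^{\rho_2(X)}. \tag{4}$$
Boundedness of the width is therefore the same over both fields.

For example, the complete DAG has width at most 2. So does a funnel with any number of stages in which each stage influences the whole next stage. In both cases it suffices to add the vertices one at a time, from the top down.

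Our main theorem assumes FPT ≠ W[1]. Equivalently, no algorithm decides whether a $\nu$-vertex graph has a $k$-clique in time $h(k)\nu^{O(1)}$ with $h$ computable [8]. A class is *recursively enumerable* if some algorithm lists its members.

**Theorem 3.1.** *Assume FPT ≠ W[1], and let $\mathcal K$ be a recursively enumerable class of DAGs. For Problem (2) restricted to $G\in\mathcal K$, the following are equivalent.*

*(a) $\mathcal K$ has bounded rank-width.*

*(b) Integer instances can be solved exactly in polynomial time.*

*(c) Regular instances admit an FPTAS.*

*(d) Integer instances with responses nondecreasing in $y$ and $u$ can be solved exactly in time $h(G)|I|^{O(1)}$, for some computable $h$.*

*(e) Concave instances admit a $(1-\varepsilon)$-approximation in time $h(G)(|I|/\varepsilon)^{O(1)}$, for some computable $h$.*

The class need not be closed under any graph operation. Items (d) and (e) show that even arbitrarily expensive preprocessing of the graph does not move the boundary. The proof is completed in Section 5.3.

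## 4 THE RIDE ALGORITHM

The algorithm first decomposes the graph and then optimizes along the decomposition.

> **Algorithm 1** RIDE
>
> **Input:** an integer instance, or a regular instance and an accuracy $\varepsilon\in(0,1)$
> **Output:** a bid/budget allocation
>
> ▷ *Decomposition Phase*
> 1: compute a decomposition of $V$ of minimum width $w$
> 2: for each node $X$, list the state sets $\mathcal A_X$ and $\mathcal O_X$
>
> ▷ *Optimization Phase*
> 3: **for** each node $X$, children before parents, **do**
> 4: $\quad$ fill the table $T_X$ using (6) or (7)
> 5: **return** the allocation traced back from a largest entry of $T_V$

### 4.1 Decomposition Phase (Lines 1–2)

The function $\rho$ is symmetric, submodular, and integer-valued, with $\rho(\emptyset)=0$ [15, 20]. For any such function, the algorithm of Oum and Seymour [21] finds a decomposition of width at most $w$, if one exists, with $N^{O(w+1)}$ operations and evaluations. Trying $w=0,1,\dots$ implements Line 1.

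The influence entering and leaving a node $X$ is
$$\operatorname{in}_X(n):=\Big(\sum_{i\notin X}d_{ij}n_i\Big)_{j\in X},\qquad
\operatorname{out}_X(n):=\Big(\sum_{i\in X}d_{ij}n_i\Big)_{j\notin X}.$$
The images of these linear maps are subspaces $U_X^{\rm in}$ and $U_X^{\rm out}$, whose dimensions add up to $\rho(X)$. If $X$ has children $X_1,X_2$, then
$$\operatorname{in}_{X_1}=\operatorname{in}_X+\operatorname{out}_{X_2},\qquad
\operatorname{in}_{X_2}=\operatorname{in}_X+\operatorname{out}_{X_1},\qquad
\operatorname{out}_X=\operatorname{out}_{X_1}+\operatorname{out}_{X_2}. \tag{5}$$
Here and below, vectors on the right are restricted to the coordinates of the vector on the left.

*Integer instances.* Let $\mathcal A_X$ and $\mathcal O_X$ consist of the points of $U_X^{\rm in}$ and $U_X^{\rm out}$, respectively, with all coordinates in $\{0,\dots,NM\}$. Let $\preceq$ mean equality.

*Regular instances.* We may assume that $1/\varepsilon$ is an integer. Put
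$$\gamma:=1-\frac{\varepsilon}{2N^2},\qquad J:=\big[\gamma^{2N^2+2N}2^{-\kappa},\ N2^\kappa\big].$$
For $t>0$, let $\lfloor t\rfloor_\gamma$ be the largest integer power of $\gamma$ not exceeding $t$, and put $\lfloor0\rfloor_\gamma=0$. Thus $\gamma t\le\lfloor t\rfloor_\gamma\le t$. Take the points of $U_X^{\rm in}$ and $U_X^{\rm out}$ with all coordinates in $\{0\}\cup J$, and round them coordinatewise. The results form $\mathcal A_X$ and $\mathcal O_X$. Let $\preceq$ mean coordinatewise $\le$.

In both cases, $\mathcal A_V$ contains only the zero vector and $\mathcal O_V$ only the empty vector.

### 4.2 Optimization Phase (Lines 3–5)

The table $T_X(\mathbf a,\mathbf b,y)$ is indexed by an influence $\mathbf a\in\mathcal A_X$ received from outside, an influence $\mathbf b\in\mathcal O_X$ promised to the outside, and a budget $y\in\{0,\dots,B\}$. An empty maximum is $-\infty$.

Let $\mathbf d_j=(d_{ji})_{i\ne j}$. At a leaf,
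$$T_{\{j\}}(a,\mathbf b,y):=\max\{v_jf_j(x,y,a):\ (x,y)\text{ is allowed for }j,\ \ \mathbf b\preceq f_j(x,y,a)\,\mathbf d_j\}. \tag{6}$$
At a node with children $X_1,X_2$,
$$T_X(\mathbf a,\mathbf b,y):=\max\big[T_{X_1}(\mathbf a^1,\mathbf b^1,y^1)+T_{X_2}(\mathbf a^2,\mathbf b^2,y^2)\big], \tag{7}$$
where the maximum ranges over entries with $y^1+y^2=y$ and
$$\mathbf a^1\preceq\mathbf a+\mathbf b^2,\qquad\mathbf a^2\preceq\mathbf a+\mathbf b^1,\qquad\mathbf b\preceq\mathbf b^1+\mathbf b^2. \tag{8}$$

## 5 THEORETICAL PROPERTIES

### 5.1 Bounded Width Is Sufficient

**Theorem 5.1.** *Let $w=\operatorname{rw}(G)$. On integer instances, RIDE returns an optimal allocation in time $|I|^{O(w+1)}$. On regular instances, it returns a $(1-\varepsilon)$-optimal allocation in time $(|I|/\varepsilon)^{O(w+1)}$.*

**Proof.** *The tables do not overstate revenue.* Tracing back a finite entry $T_X(\mathbf a,\mathbf b,y)$ gives a bid $x_j$, a budget $y_j$, and a leaf input $\bar u_j$ for each $j\in X$. Put $\bar n_j=f_j(x_j,y_j,\bar u_j)$. The budgets sum to $y$, and the entry equals $\sum_{j\in X}v_j\bar n_j$. We claim that
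$$\bar u_j\preceq a_j+\sum_{i\in X}d_{ij}\bar n_i\quad(j\in X),\qquad\mathbf b\preceq\operatorname{out}_X(\bar n). \tag{9}$$
At a leaf this follows from (6). At an internal node, for $j\in X_1$, induction and (8) give
$$\bar u_j\preceq a^1_j+\sum_{i\in X_1}d_{ij}\bar n_i\preceq a_j+b^2_j+\sum_{i\in X_1}d_{ij}\bar n_i\preceq a_j+\sum_{i\in X}d_{ij}\bar n_i .$$
The case $j\in X_2$ is symmetric, and $\mathbf b\preceq\mathbf b^1+\mathbf b^2\preceq\operatorname{out}_X(\bar n)$. This proves (9).

At the root, (9) reads $\bar u_j\preceq s_j(\bar n)$. Let $n$ be the actual steady state of the allocation. Induction in topological order gives $\bar n_j\preceq n_j$, using monotonicity in the regular case. The actual revenue is therefore at least the table entry.

*Integer instances.* Let $n^*$ be an optimal steady state. The vectors $\operatorname{in}_X(n^*)$ and $\operatorname{out}_X(n^*)$ belong to the state sets. They satisfy the condition in (6), and they satisfy (8) by (5). Hence some root entry is at least the optimum.

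A point of an $r$-dimensional subspace is determined by $r$ suitable coordinates. Thus $|\mathcal A_X||\mathcal O_X|\le(NM+1)^w$, and both sets can be listed by linear algebra. The time bound follows.

*Regular instances.* Let $(x^*,y^*,u^*,n^*)$ be optimal. Define $m_j:=\gamma^{2Nj}n_j^*$ and
$$\mathbf a^X:=\big\lfloor\gamma^{2N-|X|}\operatorname{in}_X(m)\big\rfloor_\gamma,\qquad
\mathbf b^X:=\big\lfloor\gamma^{|X|}\operatorname{out}_X(m)\big\rfloor_\gamma .$$
Before rounding, every nonzero coordinate lies in $J$, so these vectors are states.

Suppose $X$ has children $X_1,X_2$. Since $|X_1|+1\le|X|$ and $|X|+1\le2N$,
$$\mathbf a^X\ge\gamma^{2N-|X_1|}\operatorname{in}_X(m),\qquad
\mathbf b^{X_2}\ge\gamma^{|X_2|+1}\operatorname{out}_{X_2}(m)\ge\gamma^{2N-|X_1|}\operatorname{out}_{X_2}(m).$$
Adding these and using (5) gives $\mathbf a^{X_1}\le\mathbf a^X+\mathbf b^{X_2}$. The second condition in (8) is symmetric. The third follows from $\mathbf b^{X_i}\ge\gamma^{|X|}\operatorname{out}_{X_i}(m)$ for $i=1,2$.

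At leaf $j$, all in-neighbors have smaller index, so
$$a^{\{j\}}\ge\gamma^{2N}s_j(m)\ge\gamma^{2Nj}u_j^*.$$
Monotonicity and (3) give $f_j(x_j^*,y_j^*,a^{\{j\}})\ge m_j$. As $\mathbf b^{\{j\}}\le m_j\mathbf d_j$, the condition in (6) holds. Some root entry is therefore at least
$$\sum_jv_jm_j\ge\gamma^{2N^2}\sum_jv_jn_j^*\ge(1-\varepsilon)\sum_jv_jn_j^*.$$

It remains to list the states. In either subspace, consider the hyperplanes on which one coordinate equals $0$, an endpoint of $J$, or a power of $\gamma$ in $J$. Their number $\Theta$ is polynomial in $N$, $\kappa$, and $1/\varepsilon$. An arrangement of $\Theta$ hyperplanes in dimension at most $w$ has at most $\sum_{i\le w}2^i\binom{\Theta}{i}\le(2\Theta+1)^w$ faces. The face containing a point determines which of its coordinates lie in $\{0\}\cup J$, and their rounded values.

We list the rounded vectors one coordinate at a time, keeping a prefix only if linear programming shows that some point of the subspace realizes it. At each stage, the number of retained prefixes is at most the number of faces. All numbers have polynomial bit length, which gives the time bound. □

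### 5.2 Large Width Yields a Programmable Switch

In this subsection $G$ is any loopless directed graph. Vertex $j$ *owns* the three linear forms
$$z_j,\qquad s_j(z),\qquad z_j+s_j(z).$$
We index them by $E=V\times\{1,2,3\}$ and write $\ell_e$ for the form with index $e$. Their reductions modulo 2 represent a binary matroid $\mathcal M(G)$ of rank $N$. For undirected graphs, this is Traldi's isotropic matroid [24]. In statements about $\mathcal M(G)$, we write $e$ also for its vector in $\mathbb F_2^V$.

For $S\subseteq E$, let
$$\lambda(S):=\dim\big(\operatorname{span}S\cap\operatorname{span}(E\setminus S)\big).$$
The *branch-width* of $\mathcal M(G)$ is the minimum, over decompositions of $E$, of the largest value of $\lambda$ at a node. Some authors add one, which is immaterial here. We use the following published result.

**Theorem 5.2 (Geelen, Gerards, and Whittle [10]).** *For every positive integer $\theta$, every binary matroid of sufficiently large branch-width has a minor isomorphic to the cycle matroid of the $\theta\times\theta$ grid.*

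**Lemma 5.3.** *If $\mathcal M(G)$ has branch-width $\omega$, then $\operatorname{rw}(G)\le2^{5\omega+2}$.*

**Proof.** The set $E_X$ of elements owned by vertices of $X$ has rank $|X|+\operatorname{rank}_{\mathbb F_2}D[\bar X,X]$. Hence $\lambda(E_X)=\rho_2(X)$.

Take a decomposition of $E$ of width $\omega$. For a node $S$, let $X(S)$ be the set of vertices that own at least two elements of $S$. Any two elements of a vertex span the third. Thus $E_{X(S)}$ lies in the span of $S$, and $E\setminus E_{X(S)}$ lies in the span of $E\setminus S$. It follows that $\rho_2(X(S))\le\omega$.

Let $S$ have children $S_1,S_2$. The sets $X(S_1)$ and $X(S_2)$ are disjoint subsets of $X(S)$. Let $Y$ be the rest of $X(S)$. Each $j\in Y$ owns exactly one element in each of $S_1$, $S_2$, and $E\setminus S$. For $i=1,2$, its element in $S_i$ lies in
$$\operatorname{span}S_i\cap\operatorname{span}(E\setminus S_i),$$
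a space of dimension at most $\omega$. These two elements span the form $z_j$. Since the forms $z_j$ are independent, $|Y|\le2\omega$.

Now build decompositions of the sets $X(S)$ from the bottom up. At a leaf, $X(S)$ is empty. At an internal node, join the decompositions of $X(S_1)$ and $X(S_2)$, omitting empty ones, and add the vertices of $Y$ one at a time. Each union formed differs from $X(S)$ in at most $2\omega$ vertices. Moving one vertex across a cut changes $\rho_2$ by at most 2, so these unions have $\rho_2\le5\omega$. Singletons have $\rho_2\le2$. At the root $X(E)=V$, and (4) completes the proof. □

We next extract two different minors that share a set of relays. One copies each input to a row of relays, and the other adds up each column of relays.

**Definition 3.** *A $(p,q)$-*crossbar *consists of distinct elements of $E$, called inputs $\sigma_a$, outputs $\tau_c$, and relays $e_{ac}$ ($1\le a\le p$, $1\le c\le q$), together with sets $Z,Z'\subseteq E$, such that over $\mathbb F_2$:*

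*(C1) $Z\sqcup\{\sigma_a\}_a$ is a basis, and $e_{ac}-\sigma_a\in\operatorname{span}Z$ for all $a,c$;*

*(C2) $Z'\sqcup\{e_{ac}\}_{a,c}$ is a basis, and $\tau_c-\sum_ae_{ac}\in\operatorname{span}Z'$ for all $c$.*

**Lemma 5.4.** *For all $p,q\ge1$, every loopless directed graph of sufficiently large rank-width has a $(p,q)$-crossbar.*

**Proof.** By Lemma 5.3 and Theorem 5.2, $\mathcal M(G)$ has as a minor the cycle matroid of the grid with rows $0,\dots,p+1$ and columns $0,\dots,q$. Let $(a,c)$ denote the vertical edge between rows $a-1$ and $a$ in column $c$. For $1\le a\le p$ and $1\le c\le q$, set
$$\sigma_a=(a,0),\qquad e_{ac}=(a,c),\qquad\tau_c=(p+1,c).$$

For the first minor, contract all horizontal edges and delete the edges between rows $p$ and $p+1$. The remaining edges form a path of $p$ parallel classes $\{\sigma_a,e_{a1},\dots,e_{aq}\}$. The inputs are a basis, and each $\{\sigma_a,e_{ac}\}$ is a circuit.

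For the second minor, return to the grid. Contract row $0$, row $p+1$, and column $0$, and delete all other horizontal edges. What remains is $q$ cycles $\{e_{1c},\dots,e_{pc},\tau_c\}$ sharing one vertex. The relays are a basis, and these cycles are circuits.

Every minor of a matroid can be obtained by contracting an independent set and deleting a coindependent set [22, Section 3.3]. The contracted set together with a basis of the minor is then a basis of the original matroid. Let $Z$ and $Z'$ be such contracted sets in $\mathcal M(G)$ for the two minors. The minors are represented in the quotients of $\mathbb F_2^V$ by $\operatorname{span}Z$ and $\operatorname{span}Z'$. Over $\mathbb F_2$, the vectors of a circuit sum to zero. This gives (C1) and (C2). □

A crossbar controls only parities. Sending $\log\nu$ bits through it by separate parity tests would take about $\log N$ guard digits per bit. The resulting numbers would have magnitude $\nu^{\Theta(\log N)}$, and an exponent that depends on $G$ is useless for our lower bound.

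The next lemma removes this loss by transmitting whole integers exactly. It gives each relay a gain and chooses the gains to cancel all unwanted signals. Cancellation by relay gains is familiar in wireless networks with generic channel coefficients [23]. Our coefficients are fixed by $G$, and the crossbar supplies the nondegeneracy that is needed. We write $\|\cdot\|$ for the largest absolute value of an entry.

**Lemma 5.5.** *From $G$ and a $(p,q)$-crossbar, one can compute positive integers $\Delta,\Omega$ and a rational linear map $H\mapsto(g_{ac})$ with the following properties. For $H\in\mathbb Z^{q\times p}$, consider the system in $z,z'\in\mathbb Q^V$*
$$\ell_e(z)=0\ \ (e\in Z),\qquad\ell_e(z')=0\ \ (e\in Z'),\qquad\ell_{e_{ac}}(z')=g_{ac}\,\ell_{e_{ac}}(z)\ \ (\text{all }a,c). \tag{10}$$

*(i) Every solution satisfies $(\ell_{\tau_c}(z'))_c=H\,(\ell_{\sigma_a}(z))_a$.*

*(ii) For every $m\in\mathbb Z^p$, there is an integer solution with $\ell_{\sigma_a}(z)=\Delta m_a$ for all $a$, and with $\|z\|,\|z'\|\le\Omega(1+\|H\|)\|m\|$.*

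**Proof.** Let $\mathbb Z_{(2)}$ be the ring of rationals with odd denominator. Reduction modulo 2 is a ring homomorphism from it to $\mathbb F_2$.

By (C1), the $N$ forms indexed by $Z\sqcup\{\sigma_a\}_a$ have odd determinant. Every integer form therefore has a unique expansion in them, with coefficients in $\mathbb Z_{(2)}$. By (C2), the same holds for $Z'\sqcup\{e_{ac}\}_{a,c}$. Define $\alpha_{ac}\in\mathbb Z_{(2)}^p$ and $\beta_{ac}\in\mathbb Z_{(2)}^q$ by
$$\ell_{e_{ac}}=\sum_{a'}\alpha_{ac}(a')\,\ell_{\sigma_{a'}}+(\text{a combination of forms in }Z),$$
$$\ell_{\tau_{c'}}=\sum_{a,c}\beta_{ac}(c')\,\ell_{e_{ac}}+(\text{a combination of forms in }Z').$$
Reduce these identities modulo 2 and compare them with (C1) and (C2). Expansions in a basis are unique, so $\alpha_{ac}$ reduces to the $a$-th unit vector and $\beta_{ac}$ to the $c$-th unit vector.

Let $(z,z')$ solve (10) for some gains $g$, and put $\mu=(\ell_{\sigma_a}(z))_a$. Then $\ell_{e_{ac}}(z)=\alpha_{ac}^\top\mu$, and hence
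$$(\ell_{\tau_c}(z'))_c=\Psi(g)\,\mu,\qquad\text{where}\quad\Psi(g):=\sum_{a,c}g_{ac}\,\beta_{ac}\alpha_{ac}^\top .$$
The map $\Psi$ is linear, between spaces of dimension $pq$. Modulo 2, the matrix $\beta_{ac}\alpha_{ac}^\top$ has a single 1, in position $(c,a)$. With the corresponding ordering of coordinates, the matrix of $\Psi$ thus reduces to the identity. Its determinant is nonzero, so $\Psi$ is invertible over $\mathbb Q$. Choosing $g=\Psi^{-1}(H)$ proves (i).

For a prescribed $\mu$, system (10) has exactly one solution. The first basis determines $z$, and the second then determines $z'$. The vector $z$ is linear in $\mu$, and $z'$ is bilinear in $(H,\mu)$. Their coefficients are rational and depend only on $G$ and the crossbar. Let $\Delta$ be a common denominator of these coefficients, and let $\Omega$ be $\Delta$ times the sum of their absolute values. Taking $\mu=\Delta m$ proves (ii). □

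### 5.3 Bounded Width Is Necessary

We first classify a problem without budgets or revenue.

**Definition 4.** *An instance of* NEIGHBOR-SUM *consists of a loopless directed graph $G$, a positive integer $L$, and tables of relations $\Phi_j\subseteq\{1,\dots,L\}\times\{0,\dots,NL\}$. It asks whether some $t\in\{1,\dots,L\}^V$ satisfies $(t_j,s_j(t))\in\Phi_j$ for all $j$.*

**Theorem 5.6.** *Let $\mathcal K$ be a recursively enumerable class of loopless directed graphs. If $\mathcal K$ has bounded rank-width, NEIGHBOR-SUM on $\mathcal K$ is solvable in polynomial time. Otherwise, unless FPT = W[1], it is not solvable in time $h(G)L^{O(1)}$ for any computable $h$.*

**Proof.** *Bounded width.* Run the integer version of RIDE with $M=L$ and no budgets. Give a leaf entry $(a,\mathbf b)$ the value $0$ if $\mathbf b=t\,\mathbf d_j$ for some $(t,a)\in\Phi_j$, and $-\infty$ otherwise. By (5) and the induction proving (9), the root entry is finite exactly when a solution exists. Neither step uses acyclicity.

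*Unbounded width.* Let $F$ be a simple graph on $\{1,\dots,\nu\}$ and let $k\ge2$. We reduce the question of whether $F$ has a $k$-clique to NEIGHBOR-SUM on $\mathcal K$.

List the members of $\mathcal K$, testing each by exhaustive search, until one with a $(k,\binom k2)$-crossbar appears. By Lemma 5.4 the search terminates. The graph $G$ found, the search time, and the constants of Lemma 5.5 are computable from $k$ alone.

Index the outputs by the pairs $a<b$ in $\{1,\dots,k\}$, and define $H$ by
$$(Hm)_{ab}=\nu m_a+m_b.$$
Impose (10), together with
$$\ell_{\sigma_a}(z)\in\{\Delta,2\Delta,\dots,\nu\Delta\},\qquad
\ell_{\tau_{ab}}(z')\in\{\Delta(\nu i+i'):\ i,i'\text{ adjacent in }F\}. \tag{11}$$

Suppose (10)–(11) have a solution, and put $m_a=\ell_{\sigma_a}(z)/\Delta$. The map $(i,i')\mapsto\nu i+i'$ is injective on $\{1,\dots,\nu\}^2$. By Lemma 5.5(i), the vertices $m_1,\dots,m_k$ are therefore pairwise adjacent. Conversely, by Lemma 5.5, a $k$-clique gives an integer solution with all entries in $[-P,P]$, where $P:=\Omega\nu(\nu+1)$.

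Each condition in (10)–(11) concerns a single element of $E$. If vertex $j$ owns that element, the condition depends only on the four numbers
$$z_j,\quad s_j(z),\quad z'_j,\quad s_j(z'). \tag{12}$$
It remains to pack the two vectors into one. Put $Q:=N(2P+1)+1$ and $L:=Q(2P+1)$. Encode integers $z_j,z'_j\in[-P,P]$ as
$$t_j=(z_j+P+1)+Q(z'_j+P)\in\{1,\dots,L\}.$$
If $j$ has in-degree $\delta_j$, then
$$s_j(t)=\big(s_j(z)+(P+1)\delta_j\big)+Q\big(s_j(z')+P\delta_j\big),$$
and the first bracket lies in $[0,Q)$. Division by $Q$ with remainder thus recovers all of (12) from $(t_j,s_j(t))$.

Let $\Phi_j$ contain the pairs whose first entry is a valid code and whose decoded values satisfy all conditions on elements owned by $j$. In any solution all codes are valid, so the decoding is correct. The instance therefore has a solution exactly when $F$ has a $k$-clique.

Finally, $L=O(N\Omega^2\nu^4)$, so the exponent of $\nu$ does not depend on $G$. The tables can be built in time $h'(k)\nu^{O(1)}$ for a computable $h'$. An algorithm running in time $h(G)L^{O(1)}$ would then imply FPT = W[1]. □

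NEIGHBOR-SUM allows arbitrary relations, whereas advertising responses are usually increasing. The next lemma hides the relations beneath a linear term whose total depends only on the money spent.

**Lemma 5.7.** *NEIGHBOR-SUM on a DAG $G$ reduces in polynomial time to solving at most $NL$ instances of (2) on the same graph. These can be chosen as integer instances with responses nondecreasing in $y$ and $u$, to be solved exactly. They can also be chosen as concave instances, to be solved within a factor $1-\varepsilon$ with $1/\varepsilon$ polynomial in $N$ and $L$.*

**Proof.** We may assume that each $\Phi_j$ is nonempty. Give sub-campaign $j$ the value $v_j=1$, the budgets $\{1,\dots,L\}$, and one bid for each pair $(t,t')\in\Phi_j$. Let $o_j$ be its out-degree, and put $W:=(N+1)L$ and $\Lambda:=60N^3L$. Define
$$f_j\big((t,t'),y,u\big):=(\Lambda+2N-2o_j)\,y+W+2\varphi(u)-|y-t|-|\varphi(u)-t'|. \tag{13}$$
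Here $\varphi(u)=u/\Lambda$ in the concave version, and $\varphi(u)=\lfloor u/\Lambda\rfloor$ in the integer version. We create one instance for each $B\in\{N,\dots,NL\}$.

The expression (13) is increasing in $y$, and its slope in $\varphi$ lies between 1 and 3. In the concave version, it is a minimum of four increasing affine functions of $(y,u)$. Since $|y-t|\le L$ and $2\varphi-|\varphi-t'|\ge-NL$,
$$0\le f_j\big((t,t'),y,u\big)-\Lambda y\le4NL+2\varphi(u). \tag{14}$$
In the integer version we may take $M=2\Lambda L$, because $u\le NM$ implies $f_j\le\Lambda L+8NL\le M$.

Consider any allocation, with bids $(t_j,t'_j)$ and budget vector $y$. We claim that its steady state satisfies
$$0\le\varphi(u_j)-s_j(y)\le\frac1{10N},\qquad0\le n_j-\Lambda y_j\le6NL. \tag{15}$$
Proceed in topological order. The second bound at the in-neighbors of $j$ gives
$$0\le u_j-\Lambda s_j(y)\le6N^2L=\frac{\Lambda}{10N},$$
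which proves the first bound in both versions. Then $\varphi(u_j)\le(N-1)L+1\le NL$, and (14) proves the second. In particular $1\le n_j\le2\Lambda L$, so we may take $\kappa=\lceil\log_2(2\Lambda L)\rceil$.

Sum (13) over $j$, using (15) and the identity $\sum_js_j(y)=\sum_jo_jy_j$. The revenue equals
$$(\Lambda+2N)\sum_jy_j+NW-\sum_j\big(|y_j-t_j|+|s_j(y)-t'_j|\big)+\eta,\qquad0\le\eta\le\tfrac3{10}. \tag{16}$$

Put $R_B:=(\Lambda+2N)B+NW$. A solution $t$ of NEIGHBOR-SUM with $\sum_jt_j=B$ gives revenue at least $R_B$, by choosing $y=t$ and the bids $(t_j,s_j(t))$. Conversely, all terms of (16) except $\eta$ are integers. An allocation with revenue at least $R_B-\frac12$ must therefore have $y_j=t_j$ and $s_j(y)=t'_j$ for every $j$. Its budget vector then solves NEIGHBOR-SUM.

It thus suffices to solve each instance exactly, or with $\varepsilon=1/(2R_B)$, and to test the budget vectors returned. □

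**Proof of Theorem 3.1.** By Theorem 5.1, (a) implies (b) and (c). Clearly (b) implies (d), and (c) implies (e). By Lemma 5.7, either (d) or (e) gives an algorithm for NEIGHBOR-SUM on $\mathcal K$ running in time $h'(G)L^{O(1)}$, with $h'$ computable. Theorem 5.6 then gives (a). □

### 5.4 In-Degree and the Exponent

Section 4.2 of [17] bounds the running time of OPT by $O(NB^{\delta+2})$, where $\delta$ is the maximum in-degree. OPT stores all Pareto-efficient partial allocations, and this bound undercounts them.

Take $N=2r$, edges $i\to r+i$ for $i\le r$, responses $f_j=y$, values $v_j=1$, and $B=r$. There are $\binom{2r-1}{r}\ge2^{r-1}$ ways to spend the budget on the first $r$ sub-campaigns. They have equal revenue and pairwise incomparable influence vectors, so OPT stores all of them, although $\delta=1$. This graph has width 1, so RIDE solves the instance in polynomial time.

For in-degree two, no algorithm achieves the stated bound unless P = NP.

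**Theorem 5.8.** *Restrict Problem (2) to DAGs of maximum in-degree two in which every directed path has at most one edge.*

*(i) Unless P = NP, integer instances have no polynomial-time exact algorithm, and concave instances have no FPTAS.*

*(ii) Under ETH, there is no exact algorithm for integer instances running in time $h(w)|I|^{o(w)}$, and no $(1-\varepsilon)$-approximation for concave instances running in time $h(w)(|I|/\varepsilon)^{o(w)}$. Here $w=\operatorname{rw}(G)$ and $h$ is any computable function.*

**Proof.** Let $F$ be a simple graph on $\{1,\dots,\nu\}$, and let $2\le k\le\nu$. Let $G$ have sources $1,\dots,k$ and, for each pair $a<b$, a sink with in-neighbors $a$ and $b$. The matrix $D$ has $k$ nonzero rows, and the two blocks defining $\rho(X)$ use disjoint sets of rows. Hence $w\le k$.

Put $\pi(i)=i+(2\nu+1)i^2$ and $L=\pi(\nu)$. The sum $\pi(i)+\pi(i')$ determines $i+i'$ and $i^2+i'^2$, and hence the unordered pair. Give each source the relation $\{(\pi(i),0):1\le i\le\nu\}$. Give each sink the relation
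$$\{(1,\pi(i)+\pi(i')):\ i,i'\text{ adjacent in }F\}.$$
This instance of NEIGHBOR-SUM has size polynomial in $\nu$, and it has a solution exactly when $F$ has a $k$-clique.

Now apply Lemma 5.7. Part (i) follows from the NP-hardness of Clique. Part (ii) follows because, under ETH, Clique has no $h(k)\nu^{o(k)}$-time algorithm [5]. □

## 6 NETWORK GAMES

If each sub-campaign is run by its own agent, the natural object is an equilibrium. More generally, an *aggregative network game* is played on an undirected graph, which we view as a directed graph with symmetric $D$. Player $j$ chooses an integer action $t_j$ from $\{1,\dots,L\}$. Its utility is a function of $(t_j,s_j(t))$, given as a table.

**Theorem 6.1.** *Assume FPT ≠ W[1]. On a recursively enumerable class of undirected graphs, the existence of a pure Nash equilibrium in aggregative network games is decidable in polynomial time if and only if the class has bounded rank-width.*

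**Proof.** The equilibria are the solutions of NEIGHBOR-SUM with $\Phi_j$ equal to the best-response relation. Theorem 5.6 therefore gives sufficiency.

For necessity, we reduce NEIGHBOR-SUM to a game on the same graph. The constraints of isolated vertices can be checked directly, and those players receive constant utility. For every other player, a *valid* action has the form
$$\alpha+N\beta+N^2t,\qquad\alpha,\beta\in\{0,1\},\quad1\le t\le L.$$
All actions range over $\{1,\dots,N^2(L+1)\}$. Player $j$ writes the sum it observes uniquely as $\bar\alpha+N\bar\beta+N^2\bar t$, with $0\le\bar\alpha,\bar\beta<N$. When its neighbors play valid actions, these are the sums of their three components.

The player receives utility 1 if its action is valid and
$$\beta=\mathbf 1[\bar\alpha>0],\qquad\alpha=\mathbf 1\big[(t,\bar t)\notin\Phi_j\text{ and }\bar\beta=0\big].$$
Otherwise it receives 0. Utility 1 is attainable against every observed sum. The equilibria are thus exactly the profiles in which all these players receive 1.

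Suppose that $\alpha_j=1$ in an equilibrium. Every neighbor of $j$ then has $\beta=1$, which forces $\alpha_j=0$, a contradiction. So all $\alpha_j$ vanish, and hence all $\beta_j$ vanish. The rule for $\alpha_j$ now gives $(t_j,s_j(t))\in\Phi_j$. Conversely, a solution of NEIGHBOR-SUM with all bits set to zero is an equilibrium. Theorem 5.6 completes the proof. □

## 7 CONCLUSIONS AND FUTURE WORKS

Assuming FPT ≠ W[1], we have classified all recursively enumerable classes of interdependence graphs for the stationary, discretized problem of [17]. Bounded rank-width is necessary and sufficient both for exact optimization of integer instances and for an FPTAS on regular ones. A graph-learning procedure that aims at tractable optimization should therefore look for cuts of low rank, which may mean keeping many edges.

Three questions remain open. First, Theorem 5.8 shows that an exponent linear in the width is necessary in the worst case, but on an arbitrary class we prove only that the exponent cannot stay bounded. Second, our lower bound excludes an FPTAS and leaves room for weaker approximations on particular classes. Third, our hard concave instances rely on the choice among many bids. We do not know the boundary when each sub-campaign has a single bid and a response that is concave separately in budget and influence.
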